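\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Kink in the Loss makes Depth Necessary for\\
Weak Learning in Two or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Sudijono showed that, for square loss and at the population level, even a very small feedforward network improves on the best constant prediction whenever any predictor does. We determine how far this extends to other convex, coercive functions of the residual, for inputs in $\bR^p$ with $p\ge2$ and for ReLU or sigmoidal activations. It extends to every differentiable loss. If the loss has a kink, as in median and quantile regression, it fails for every architecture with one hidden layer, and the least number of hidden neurons for which it holds is exactly $p+2$. We quantify the failure for absolute loss. For uniform inputs on the unit ball and fixed $p$, order $r^{-(p-1)}$ ridge functions are necessary and sufficient to fit the indicator of a small concentric ball of radius $r$ any better than a constant does. For Gaussian inputs in high dimension, we construct a nearly balanced binary outcome, with any fixed small noise level, whose best fit by one hidden layer is exactly zero up to widths of order $2^p/p$. Two ReLU layers of polynomial size fit this outcome with risk at most twice the noise level.
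\end{abstract}

\section{Introduction}

Let $X\in\bR^p$ be a vector of covariates and let $Y$ be a real outcome. The least one can ask of a regression model is that it predict $Y$ better than a constant does, provided that some function of $X$ manages this. We say that a model \emph{always weakly learns} if it meets this demand for every joint distribution. Chatterjee and Sudijono \cite{CS25} proved that, under square loss and mild side conditions, every feedforward architecture meets it. One sigmoid neuron is already enough. They also proved that smooth models which are identifiable at a constant function do not meet it, and proposed non-identifiability as the property that sets neural networks apart.

We ask how much of this picture depends on the loss. Take $p\ge2$, a ReLU or sigmoidal activation, and a loss that is a convex function of the residual tending to infinity in both directions. Firstly, we show that an architecture with one hidden layer can always weakly learn only if the loss is differentiable. For a loss with a kink, every width is defeated by some nontrivial distribution, on which the network gains nothing at all over the best constant. The same is true of every real analytic model with a compact parameter set, whether or not it is identifiable. Such failures can occur only when $Y$ has an atom, as counts and zero-inflated outcomes do.

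Secondly, we find the exact cost of restoring the guarantee. A layer of $p+1$ neurons followed by a single neuron always weakly learns, for all of these losses. When the loss has a kink, no architecture with fewer hidden neurons does.

For a concrete comparison, write $t^+=\max(t,0)$ and consider two ReLU models on the plane,
\[
f^{\mathsf{wide}}_\theta(x)=c+\sum_{i=1}^m a_i(v_i\cdot x+b_i)^+,
\qquad
f^{\mathsf{deep}}_\theta(x)=c+a\Big(b+\sum_{i=1}^3a_i(v_i\cdot x+b_i)^+\Big)^+ .
\]
In each case $\theta$ collects all the coefficients, which are unrestricted. Neither model is identifiable, and for $m\ge2$ both always weakly learn under square loss. Absolute loss separates them.

\begin{proposition}[Wide model vs.\ deep model]\label{prop:intro}
Let $X$ be uniform on the unit disk, let $m\ge1$, and put
\[
Y=\Big(1-(2m+2)\big[X_1^++X_2^++(-X_1-X_2)^+\big]\Big)^+ .
\]
The deep model fits $Y$ exactly, whereas the zero function is a best fit in the wide model:
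\[
\inf_\theta\E\big|Y-f^{\mathsf{wide}}_\theta(X)\big|=\E|Y|>0 .
\]
Moreover, for any pair $(X',Y')\in\bR^2\times\bR$ with $Y'$ integrable, if some function of $X'$ has smaller mean absolute error than every constant, then so does some $f^{\mathsf{deep}}_\theta$.
\end{proposition}

Our main tool is an explicit bounded function which equals one near the origin and is orthogonal to all ridge functions in $m$ prescribed directions (Lemma \ref{lem:ghost}). It gives the sharp order of the number of ridge functions needed to detect a small ball in fixed dimension (Theorem \ref{thm:ball}). A second construction shows that in high dimension one hidden layer can need exponential width even when the signal covers about half of the population (Theorem \ref{thm:gauss}).

\section{Results}

\subsection{Setup}

Throughout, $p\ge2$, $|x|$ is the Euclidean norm, and $B_r=\{x\in\bR^p:|x|<r\}$. A \emph{loss} is a convex function $\rho:\bR\to[0,\infty)$ with $\rho(t)\to\infty$ as $|t|\to\infty$. Its left and right derivatives are $\rho'_-\le\rho'_+$, and a \emph{kink} is a point where they differ. The square and Huber losses have no kinks. The absolute, quantile and $\e$-insensitive losses do.

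We only consider pairs $(X,Y)$ with $\E\rho(Y-t)<\infty$ for all $t\in\bR$. For a Borel function $f:\bR^p\to\bR$, set
\[
R(f)=\E\rho\big(Y-f(X)\big),\qquad R_0=\min_{c\in\bR}R(c).
\]
We say that $f$ \emph{beats the constants} if $R(f)<R_0$, and that the pair is \emph{nontrivial} if some $f$ does. For square loss this is the condition $\E[\Var(Y\mid X)]<\Var(Y)$ of \cite{CS25}. A class of functions \emph{always weakly learns} for $\rho$ if, for every nontrivial pair, one of its members beats the constants.

An \emph{architecture} $(w_1,\dots,w_D)$, with $D\ge1$, lists the widths of the hidden layers of a fully connected network. Each hidden neuron applies the activation $\sigma$ to an affine function of the previous layer, and the output is an affine function of the last hidden layer. We call $\sigma$ \emph{standard} if it is one of the activations treated in \cite{CS25}. These are the ReLU and the functions of \emph{tanh form}, which increase from $0$ at $-\infty$ to $1$ at $+\infty$ and satisfy $\sigma(0)=1/2$.

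Our lower bounds hold for a class larger than shallow networks. For $m\ge1$, let $\cR_m$ consist of the sums of ridge functions
\[
f(x)=\sum_{i=1}^m h_i(v_i\cdot x),
\]
where the $v_i$ are arbitrary unit vectors and the profiles $h_i$ are arbitrary Borel functions with $|h_i(t)|\le Ce^{C|t|}$ for some $C$ depending on $f$. This is the projection pursuit model with $m$ terms. It contains the constants and every network with a standard activation and one hidden layer of width $m$.

\subsection{Architectures that Always Weakly Learn}

We begin with the positive statements, against which the lower bounds will be measured.

\begin{theorem}\label{thm:positive}
Fix a loss $\rho$, a standard activation, and a nontrivial pair $(X,Y)$.
\begin{enumerate}
\item[(a)] If $\rho$ is differentiable, or if $Y$ has no atoms, then every architecture, except possibly a single ReLU neuron, contains a network that beats the constants.
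\item[(b)] In all cases, every architecture with $D\ge2$ and $w_1\ge p+1$ contains a network that beats the constants.
\end{enumerate}
\end{theorem}

All proofs are in Section \ref{sec:proofs}. The theorem comes from perturbing an optimal constant $c$. Let $\mu$ be the law of $X$, and define two finite signed measures by
\[
\nu_1(dx)=\E[\rho'_-(Y-c)\mid X=x]\,\mu(dx),\qquad
\nu_{-1}(dx)=-\E[\rho'_+(Y-c)\mid X=x]\,\mu(dx).
\]
They record the first-order gain from raising and from lowering the prediction.

\begin{lemma}\label{lem:first}
If the pair is nontrivial, then $\nu_1$ or $\nu_{-1}$ gives positive mass to some Borel set. If $\tau\in\{1,-1\}$ and $u\ge0$ is a bounded Borel function with $\int u\,d\nu_\tau>0$, then $c+\tau\e u$ beats the constants for all small $\e>0$.
\end{lemma}

In case (a) we have $\nu_{-1}=-\nu_1$, so a nonzero integral of either sign can be used, and the half-space argument of \cite{CS25} carries over. That a single neuron detects any nonzero conditional mean is also the basis of the specification tests in \cite{Bie90,SW98}. In general, however, raising and lowering the prediction may both be costly on most of the space. The network must then act on a small region and leave the rest nearly untouched. Part (b) uses the familiar fact that two hidden layers can do this; see Chui, Li and Mhaskar \cite{CLM94}.

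\subsection{A Converse for Losses with a Kink}

The next result applies to any covariate distribution whose density is bounded below somewhere, such as a Gaussian. It makes no identifiability assumption.

\begin{theorem}\label{thm:negative}
Suppose that $\rho$ has a kink and that the law of $X$ dominates a positive multiple of Lebesgue measure on some ball. Let $\mathcal F$ be one of the following models:
\begin{enumerate}
\item[(i)] the class $\cR_m$, for any $m$;
\item[(ii)] the networks with a standard activation and a fixed architecture that either has $w_1<p$ or equals $(p,1)$;
\item[(iii)] a family $\{F(\theta,\cdot):\theta\in\Theta\}$, where $F$ is real analytic on $\bR^d\times\bR^p$ and $\Theta\subset\bR^d$ is compact.
\end{enumerate}
Then there is a conditional law of $Y$ given $X$, supported on three fixed points, such that $(X,Y)$ is nontrivial and no member of $\mathcal F$ beats the constants.
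\end{theorem}

An architecture with at most $p+1$ hidden neurons has $D=1$, or has $w_1<p$, or equals $(p,1)$. Theorems \ref{thm:positive} and \ref{thm:negative} therefore give an exact answer.

\begin{corollary}\label{cor:exact}
Fix $p\ge2$, a loss $\rho$ and a standard activation. Some architecture with one hidden layer always weakly learns for $\rho$ if and only if $\rho$ is differentiable. If $\rho$ has a kink, the least number of hidden neurons in an architecture that always weakly learns is $p+2$.
\end{corollary}

We prove Theorem \ref{thm:negative} in two steps. The first reduces it to an inequality which does not involve the loss.

\begin{lemma}\label{lem:reduction}
Suppose that $\rho$ has a kink, that the law of $X$ dominates a positive multiple of Lebesgue measure on $B_1$, and that $0<r\le1/2$. There is a conditional law of $Y$ given $X$, supported on three fixed points, such that $(X,Y)$ is nontrivial and no locally bounded Borel function $f$ satisfying
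\begin{equation}\label{eq:spread}
\int_{B_r}f(x)\,dx\le\int_{B_1\setminus B_r}|f(x)|\,dx
\end{equation}
beats the constants.
\end{lemma}

The second step is to prove \eqref{eq:spread} with one radius for the whole model. For $\cR_m$ the difficulty is that the summands may be huge and nearly cancel, and that the directions may nearly coincide. The following lemma deals with both, because its bounds depend only on the number of directions.

\begin{lemma}[A bounded function orthogonal to ridge sums]\label{lem:ghost}
Let $k\ge1$ and $m<\binom{k+p-1}{p-1}$, and put
\[
r_k=\sin\frac{\pi}{4k+2p}.
\]
For any unit vectors $v_1,\dots,v_m$ there is a Borel function $g:B_1\to[-1,1]$ such that $g=1$ on $B_{r_k}$, $|g(x)|<1$ for $|x|>r_k$, and
\[
\int_{B_1}g(x)\,h(v_i\cdot x)\,dx=0
\]
for every $i$ and every locally bounded Borel $h$. In particular, \eqref{eq:spread} holds for all $f\in\cR_m$ and all $r\le r_k$.
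\end{lemma}

The function is explicit. Homogeneous polynomials of degree $k$ form a space of dimension $\binom{k+p-1}{p-1}$, so some nonzero real one, $P$, vanishes at $v_1,\dots,v_m$. Scale it so that $\int_{S^{p-1}}P(\omega)^2\,d\omega=1$, and set
\begin{equation}\label{eq:ghost}
g(x)=\int_{S^{p-1}}P(\omega)^2\,\sgn\cos\big((2k+p)\arcsin(\omega\cdot x)\big)\,d\omega .
\end{equation}

Functions whose projections vanish in finitely many directions are known in tomography as ghosts, and have been studied by Logan \cite{Log75} and Louis \cite{Lou81}, among others. Two further ingredients of \eqref{eq:ghost} are classical. Squaring a polynomial that vanishes at given points is the standard route to lower bounds for spherical designs \cite{DGS77}, and square waves are the extremal functions in the Korkin--Zolotarev theory of $L^1$ polynomial approximation. The point of combining them is that $g$ is an \emph{average of signs}. It therefore attains its supremum norm on a whole ball, however the directions are arranged.

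\subsection{Examples}

In both examples the loss is $\rho(t)=|t|$. The first is noiseless, and shows that the radius in Lemma \ref{lem:ghost} has the right order.

\begin{theorem}[A small ball]\label{thm:ball}
Let $X$ be uniform on $B_1$.
\begin{enumerate}
\item[(a)] Let $k\ge1$ and $m<\binom{k+p-1}{p-1}$. Let $Y\ge0$ be integrable and vanish on $\{|X|\ge r_k\}$. Then $\E|Y-f(X)|>\E|Y|$ for every $f\in\cR_m$ that is not zero almost everywhere on $B_1$.
\item[(b)] Let $Y=\one\{|X|<r\}$ with $0<r\le1/2$, and let $m^*$ be the least $m$ for which some member of $\cR_m$ beats the constants. Then, with $c_p>0$ depending only on $p$,
\[
c_p\,r^{-(p-1)}\le m^*\le(34/r)^{p-1}.
\]
For $p=2$ we have the sharper bounds
\[
\Big\lfloor\frac{\pi}{4\arcsin r}\Big\rfloor\le m^*\le\Big\lfloor\frac{\pi}{2\arcsin r}\Big\rfloor .
\]
\end{enumerate}
\end{theorem}

One might suspect that shallow networks can only miss rare events. The second example shows otherwise.

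\begin{theorem}[Gaussian covariates]\label{thm:gauss}
Let $X$ be standard Gaussian in $\bR^p$ with $p\ge6$, let $0<\e<1/2$, and put
\[
A=\{x:|x|^2\le2p,\ \cos(8|x|^2)>0\},\qquad Y=Z\,\one_A(X),
\]
where $Z$ is a Bernoulli$(1-\e)$ variable independent of $X$.
\begin{enumerate}
\item[(a)] If $m\le\e^22^p/(2000p)$, then every $f\in\cR_m$ satisfies
\[
\E|Y-f(X)|\ge\E|Y|+\frac{\e}{4}\,\E|f(X)| .
\]
Also, $\E|Y|\to(1-\e)/2$ as $p\to\infty$.
\item[(b)] Some ReLU network with two hidden layers and at most $Cp^{5/2}\e^{-1/2}$ neurons has risk at most $2\e$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

Part (a) rests on the following correlation bound. It is essential that the norm on its right side is the $L^1$ norm.

\begin{lemma}\label{lem:mehler}
Let $X$ be standard Gaussian in $\bR^p$. For $f\in\cR_m$ and complex $z$ with $\re z>0$,
\[
\Big|\E\big[f(X)e^{-z|X|^2/2}\big]\Big|\le\frac{8m}{\re z}\Big(\frac{4}{|1+z|}\Big)^{p/2-2}\E|f(X)| .
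\]
\end{lemma}

\section{Discussion}

Consider again the two models of the introduction. In both, setting the output weights to zero gives a constant function and leaves all hidden parameters free. This is the lack of identifiability emphasized in \cite{CS25}. For a differentiable loss it is useful because it supplies perturbations of the constant whose linear span is dense. With a kink, the span is no longer what matters: by Lemma \ref{lem:reduction}, a single member of the model must violate \eqref{eq:spread}. Part (iii) of Theorem \ref{thm:negative} shows that a logistic network of any fixed depth also fails once its weights and biases are bounded, although it is still not identifiable.

The same obstruction appears in classification with the hinge loss $(1-Yf(X))^+$. Take $k,m$ as in Lemma \ref{lem:ghost} and $X$ uniform on $B_1$. Let $Y=\pm1$, with $\Prob(Y=1\mid X)$ equal to $2/3$ on $B_{r_k}$ and to $1/3$ elsewhere. Changing the prediction from $-1$ to $-1+u$ changes the conditional risk by at least $-u/3$ inside the ball and by at least $|u|/3$ outside it. By \eqref{eq:spread}, no member of $\cR_m$ improves on the constant $-1$.

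Several lines of earlier work are close to ours. Chui, Li and Mhaskar \cite{CLM94} showed that one hidden layer of threshold units cannot provide localized approximation when $p\ge2$. Lemma \ref{lem:ghost} is a quantitative statement of this kind on a bounded domain, for arbitrary profiles. That zero can be the best $L^1$ approximation to a function with small support is known as Logan's phenomenon; see \cite{DS89,BKP12}, where the approximants form a linear space. The exponent $p-1$ is familiar from ridge approximation of Sobolev classes \cite{Mai99}, including in $L^1$ \cite{GSSV24}, and of radial functions \cite{KLM08}. Those results give the order of the approximation error. They do not identify the width at which the first improvement on a constant occurs.

Depth separation in $L^2$ was established by Eldan and Shamir \cite{ES16}; see \cite{SS17} for indicators of balls and \cite{VJOB22} for nonradial targets. Bortolotto, Ganacim and Oliveira \cite{BGO26} treat oscillating radial targets under Gaussian measure by Hermite expansions. Zhu and Ren \cite{ZR26}, who also survey the current $L^2$ theory, give a target on a cube of which exponentially many arbitrary ridge functions explain only an exponentially small part. They attach to each ridge function a matrix of rank at most one, and compare the trace of the sum with its Frobenius norm. This is the closest precedent for Lemma \ref{lem:mehler}, whose proof also bounds a trace using the rank. We use a different operator, chosen so that its operator norm is controlled by $\E|f(X)|$. We claim no new separation for square loss. What Theorem \ref{thm:gauss} adds is that under absolute loss the gain over a constant is \emph{exactly} zero, which by \cite{CS25} cannot happen under square loss.

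Some questions remain. The upper bound in Theorem \ref{thm:ball}(b) uses polynomial profiles. It transfers, at three times the width, to networks with the special sigmoidal activation of Maiorov and Pinkus \cite{MP99}, but for the ReLU we prove only the lower bound. We have not determined the best dependence on $p$ in that theorem, nor whether the noise in Theorem \ref{thm:gauss} can be removed. Finally, for losses with a kink our theorems decide every architecture except those with $D\ge2$ and $w_1=p$, of which we settle only $(p,1)$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:first}]
By convexity, $|\rho'_\pm(y)|\le\rho(y-1)+\rho(y)+\rho(y+1)$. So $\rho'_\pm(Y-t)$ is integrable for every $t$, and the measures $\nu_{\pm1}$ are finite.

Suppose that both are nonpositive, and write a given Borel function as $f=c+u^+-u^-$, where $u^\pm$ are the positive and negative parts of $u=f-c$. Convexity gives
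\[
\rho(Y-f(X))\ge\rho(Y-c)-u^+(X)\rho'_-(Y-c)+u^-(X)\rho'_+(Y-c).
\]
Multiply by $\one\{|u(X)|\le M\}$ and take expectations. The last two terms contribute nonnegative amounts, so letting $M\to\infty$ gives $R(f)\ge R(c)$. Hence the pair is trivial.

Now let $u\ge0$ be bounded. For $0<\e\le1$ the difference quotients below are dominated by $\|u\|_\infty$ times the sum of the two integrable variables $|\rho'_\pm(Y-c\pm\|u\|_\infty)|$. Therefore
\[
\E\,\frac{\rho(Y-c-\tau\e u(X))-\rho(Y-c)}{\e}\longrightarrow-\int u\,d\nu_\tau\qquad\text{as }\e\downarrow0,
\]
which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Call $u:\bR^p\to[0,1]$ \emph{attainable} if it is a pointwise limit of $[0,1]$-valued networks $u_K$ of the given architecture. It suffices to find an attainable $u$ and a sign $\tau$ with $\int u\,d\nu_\tau>0$. Indeed, $\int u_K\,d\nu_\tau>0$ then holds for large $K$, the function $c+\tau\e u_K$ is again a network, and Lemma \ref{lem:first} applies.

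Unused neurons can be given zero outgoing weights. Additional layers are also harmless. A ReLU neuron can copy a nonnegative input. For tanh form, applying $y\mapsto\sigma(K(y-\frac12))$ to $u_K$ preserves pointwise convergence to an indicator.

(a) The set of kinks is countable, so either hypothesis gives $\rho'_-(Y-c)=\rho'_+(Y-c)$ almost surely. Hence $\nu_{-1}=-\nu_1$, and this measure is nonzero by Lemma \ref{lem:first}. If it vanished on every half-space $H=\{x:v\cdot x\le t\}$, then all its one-dimensional projections would vanish, and so would its Fourier transform. Thus $\nu_\tau(H)>0$ for some $H$ and $\tau$. For tanh form, $\one_H$ is the limit of $\sigma(K(t-v\cdot x)+\sqrt K)$. For the ReLU, put $y=K(v\cdot x-t)$. Then $\one_H$ is the limit of
\[
(1-y^+)^+=(1-y)^+-(-y)^+ .
\]
The left side uses two layers of width one, and the right side one layer of width two.

(b) Choose $\tau$ such that $\nu=\nu_\tau$ gives positive mass to some set. Let $e_1,\dots,e_p$ be the coordinate vectors and $e_0=-(e_1+\dots+e_p)$. The set $\Delta=\{x:e_i\cdot x<1,\ 0\le i\le p\}$ is a bounded neighbourhood of the origin. Define
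\[
\phi(x)=\Big(1-\sum_{i=0}^p(e_i\cdot x)^+\Big)^+\quad\text{for the ReLU},\qquad
\phi=\one_\Delta\quad\text{for tanh form}.
\]
In the first case $\phi$ is a network of architecture $(p+1,1)$. In the second it is the pointwise limit of
\[
\sigma\Big(K\Big[\sum_{i=0}^p\sigma\big(K(1-e_i\cdot x)\big)-p-\tfrac34\Big]\Big),
\]
since the bracket tends to $1/4$ on $\Delta$ and is at most $-1/4$ off $\Delta$. So $\phi((\cdot-z)/s)$ is attainable for all $z\in\bR^p$ and $s>0$.

Suppose that all these functions have nonpositive $\nu$-integral. For every continuous, compactly supported $\psi\ge0$, Fubini's theorem gives
\[
0\ge s^{-p}\int\psi(z)\int\phi\Big(\frac{x-z}{s}\Big)\nu(dx)\,dz=\iint\psi(x-sy)\phi(y)\,dy\,\nu(dx).
\]
As $s\downarrow0$, the right side tends to $\int\phi(y)\,dy\int\psi\,d\nu$. Since $0<\int\phi<\infty$, this forces $\nu\le0$, a contradiction.
\end{proof}

\subsection{Proof of the converse}

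\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Let $y_0$ be a kink. Since $\rho$ tends to infinity in both directions, it has points of differentiability $y_1,y_2$ with $\rho'(y_1)<0<\rho'(y_2)$. For $s$ in the interval $J=(\rho'(y_1),\rho'(y_2))$, let $Q_s$ be the probability measure on $\{y_1,y_2\}$ with $\int\rho'\,dQ_s=s$. Choose $\eta\in(0,1)$ so small that both
\[
a=\eta\,\frac{\rho'_+(y_0)-\rho'_-(y_0)}{2}>0
\qquad\text{and}\qquad
s^*=-\frac{\eta}{1-\eta}\cdot\frac{\rho'_+(y_0)+\rho'_-(y_0)}{2}
\]
lie in $J$. Then $Q^*=\eta\delta_{y_0}+(1-\eta)Q_{s^*}$ satisfies $\int\rho'_\pm\,dQ^*=\pm a$. The inequality $\rho(y-t)-\rho(y)\ge-t\rho'_\pm(y)$ holds with either sign, so for all $t\in\bR$,
\begin{equation}\label{eq:conditional}
\int[\rho(y-t)-\rho(y)]\,Q^*(dy)\ge a|t|,\qquad
\int[\rho(y-t)-\rho(y)]\,Q_s(dy)\ge-st .
\end{equation}

Take $\kappa>0$ such that $\kappa\one_{B_1}dx\le\mu$, and let $\lambda:\bR^p\to[0,1]$ be the density of $\kappa\one_{B_1}dx$ with respect to $\mu$. Given $X=x$, draw $Y$ from $Q_{a\lambda(x)}$ if $x\in B_r$, and from $Q^*$ otherwise. By \eqref{eq:conditional},
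\[
R(f)-R(0)\ge a\kappa\Big(\int_{B_1\setminus B_r}|f|\,dx-\int_{B_r}f\,dx\Big),
\]
which is nonnegative when $f$ satisfies \eqref{eq:spread}. Constants satisfy \eqref{eq:spread} because $r\le1/2$, so $R_0=R(0)$. Finally, the derivative of $\e\mapsto R(\e\one_{B_r})$ at zero is $-a\kappa\vol(B_r)<0$. Hence the pair is nontrivial.
\end{proof}

The next proof uses three classical facts. With $\sgn0=0$, the series
\begin{equation}\label{eq:square}
\sgn\cos\vartheta=\frac4\pi\sum_{j\ge1,\ j\text{ odd}}\frac{(-1)^{(j-1)/2}}{j}\cos j\vartheta
\end{equation}
converges everywhere and has uniformly bounded partial sums. For $l>0$, the Bessel function $J_l$ satisfies
\begin{equation}\label{eq:bessel}
l\int_0^\infty J_l(\lambda)\cos(\lambda t)\,\frac{d\lambda}{\lambda}=\cos(l\arcsin t),\qquad|t|\le1,
\end{equation}
and the integral converges absolutely \cite[\S13.42]{Wat44}. For $l>p/2$, the Fourier transform $\int e^{-i\xi\cdot x}\psi_l(x)\,dx$ of $\psi_l(x)=((1-|x|^2)^+)^{l-p/2}$ is a nonzero constant multiple of $|\xi|^{-l}J_l(|\xi|)$ \cite[Ch.~IV, Theorem 4.15]{SW71}.

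\begin{proof}[Proof of Lemma \ref{lem:ghost}]
Put $n=2k+p$ and define $P$ and $g$ as in \eqref{eq:ghost}. Since $P(\omega)^2d\omega$ is a probability measure, $|g|\le1$. If $|x|<r_k$, then $|n\arcsin(\omega\cdot x)|<\pi/2$ for every $\omega$, so $g(x)=1$. If $|x|>r_k$, the sign in \eqref{eq:ghost} is $+1$ when $\omega\cdot x$ is near zero and $-1$ when $\omega\cdot x$ is slightly larger than $r_k$. Both happen on nonempty open subsets of the sphere, and $P^2>0$ almost everywhere. Hence $|g(x)|<1$.

It remains to prove orthogonality. By \eqref{eq:square} and dominated convergence, it suffices to prove it for
\[
g_l(x)=\int_{S^{p-1}}P(\omega)^2\cos\big(l\arcsin(\omega\cdot x)\big)\,d\omega,\qquad x\in B_1,
\]
where $l=jn$ with $j$ odd. Consider
\[
G(\xi)=P(\xi)^2|\xi|^{-n}J_l(|\xi|)=\big[P(\xi)^2|\xi|^{l-n}\big]\cdot|\xi|^{-l}J_l(|\xi|).
\]
The factor in brackets is a polynomial, because $l-n$ is even and nonnegative. So the inverse Fourier transform $\check G$ is obtained, as a distribution, by applying a constant-coefficient differential operator to $\psi_l$. In particular it is supported in the closed unit ball.

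In polar coordinates $\xi=\lambda\omega$, the choice $n=2k+p$ gives
\[
G(\xi)\,d\xi=P(\omega)^2\,J_l(\lambda)\,\frac{d\lambda}{\lambda}\,d\omega .
\]
Thus $G$ is integrable and $\check G$ is continuous. As $G$ is even, \eqref{eq:bessel} shows that for $x\in B_1$,
\[
(2\pi)^p\check G(x)=\int_{S^{p-1}}P(\omega)^2\int_0^\infty J_l(\lambda)\cos(\lambda\,\omega\cdot x)\,\frac{d\lambda}{\lambda}\,d\omega=\frac{g_l(x)}{l}.
\]
It follows that the Fourier transform of the measure $g_l\one_{B_1}dx$ is a constant multiple of $G$. This vanishes on each line $\bR v_i$, since $P$ does. So the image of the measure under $x\mapsto v_i\cdot x$ has zero Fourier transform and is therefore zero. This is the required orthogonality.

Finally, let $f\in\cR_m$ and $r\le r_k$, and build $g$ from the directions of $f$. Then
\[
\int_{B_r}f=-\int_{B_1\setminus B_r}gf\le\int_{B_1\setminus B_r}|f| .\qedhere
\]
\end{proof}

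\begin{proof}[Proof of Theorem \ref{thm:negative}]
Each of the three types of model is preserved by translating and dilating the input, so we may assume that the ball is $B_1$. By Lemma \ref{lem:reduction}, it is enough to find $r\in(0,1/2]$ such that all members of $\mathcal F$ satisfy \eqref{eq:spread}.

(i) Apply Lemma \ref{lem:ghost} with $k=m$ and $r=r_k$. Here $\binom{m+p-1}{p-1}\ge m+1$, and $r_k\le\sin(\pi/8)<1/2$.

(ii) We claim that each $f\in\mathcal F$ is nondecreasing along all lines in some unit direction $v$. If $w_1<p$, take $v$ orthogonal to the weight vectors of the first layer. For the architecture $(p,1)$, write
\[
f(x)=c+a\,\sigma\Big(b+\sum_{i=1}^pa_i\sigma(v_i\cdot x+b_i)\Big).
\]
Since $\sigma$ is nondecreasing, we need $v\neq0$ with $aa_i\,v_i\cdot v\ge0$ for all $i$. If the $p$ vectors $aa_iv_i$ are linearly dependent, take $v$ orthogonal to all of them. Otherwise solve $aa_i\,v_i\cdot v=1$ for all $i$, and normalize. This proves the claim. Now $f(x)\le f(x+\frac23v)$ and $B_{1/3}+\frac23v\subset B_1\setminus B_{1/3}$, so \eqref{eq:spread} holds with $r=1/3$.

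(iii) We use a lemma of Denef and van den Dries \cite[Lemma 4.12]{DvdD88}. It states that a convergent real power series $\sum_\alpha a_\alpha(\theta)x^\alpha$ in $(\theta,x)$ can be written, for some $N$, as
\begin{equation}\label{eq:dvdd}
\sum_{|\alpha|<N}a_\alpha(\theta)\,x^\alpha u_\alpha(\theta,x),
\end{equation}
where the $u_\alpha$ are convergent power series with nonzero constant terms. Apply it to $F$ at $(\theta_0,0)$, for $\theta_0\in\Theta$. We obtain a compact neighbourhood $U$ of $\theta_0$ and $s\in(0,1)$ such that, near $U\times\overline{B_s}$, the function $F$ equals \eqref{eq:dvdd} and the $u_\alpha$ are analytic and nonvanishing.

For $\theta\in U$ and a nonzero vector $\beta=(\beta_\alpha)$, the function $\sum_{|\alpha|<N}\beta_\alpha x^\alpha u_\alpha(\theta,x)$ is not identically zero, as its terms of lowest degree in $x$ cannot cancel. By analyticity its $L^1$ norm on $B_s\setminus B_{s/2}$ is positive. By compactness and homogeneity, that norm is at least a fixed positive multiple of $|\beta|$, uniformly in $\theta\in U$. Hence, for some $C$,
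\[
\sup_{B_s}|F(\theta,\cdot)|\le C\int_{B_s\setminus B_{s/2}}|F(\theta,x)|\,dx\qquad(\theta\in U).
\]
This gives \eqref{eq:spread} for all $\theta\in U$ whenever $r\le s/2$ and $C\vol(B_r)\le1$. Cover $\Theta$ by finitely many such neighbourhoods and take the smallest radius.
\end{proof}

\subsection{Proofs for the examples}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
(a) Build $P$ and $g$ from the directions of $f$. On $\{|X|<r_k\}$ we have $|Y-f(X)|-Y\ge-f(X)$ and $g(X)=1$. Elsewhere $|Y-f(X)|-Y=|f(X)|$. In both cases
\[
|Y-f(X)|-Y\ge-g(X)f(X)+(1-|g(X)|)\,|f(X)| .
\]
The first term on the right has mean zero. So $\E|Y-f(X)|\ge\E|Y|$, and equality forces $f=0$ almost everywhere on $\{r_k<|x|<1\}$.

Suppose that this happens, and set $F=f\one_{B_1}$. For smooth $h$ we have $P(\partial)[h(v_i\cdot x)]=P(v_i)h^{(k)}(v_i\cdot x)=0$. Approximating the profiles in $L^1_{\mathrm{loc}}$ gives $P(\partial)f=0$ as a distribution. Thus $P(\partial)F$ vanishes on $B_1$ and on $\{|x|>r_k\}$, and hence on $\bR^p$. Then $P\widehat F=0$, so $F=0$ almost everywhere.

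(b) Since $\Prob(Y=1)=r^p<1/2$, the best constant is zero. By (a),
\[
m^*\ge\binom{k+p-1}{p-1}\ge\frac{k^{p-1}}{(p-1)!}\qquad\text{for }k=\Big\lfloor\frac{\pi}{4\arcsin r}-\frac p2\Big\rfloor,
\]
provided that $k\ge1$. Together with $m^*\ge1$, this gives both lower bounds.

For the general upper bound, let $N$ be the least odd integer with $N\ge5/(2r)$, so that $N-1\le3/r$. On $B_1$ the function
\[
q(x)=\Big(\frac{\sin(N\arcsin|x|)}{N|x|}\Big)^{2p}
\]
is a polynomial in $x$ of degree $d=2p(N-1)\le6p/r$, and $0\le q(x)\le\min\{1,(N|x|)^{-2p}\}$. If $|x|\le1/N$, then $N|x|\le N\arcsin|x|\le\pi/2$, so $q(x)\ge(2/\pi)^{2p}$. As $1/N<r$,
\[
\E[q(X);|X|<r]\ge(2/\pi)^{2p}N^{-p},\qquad
\E[q(X);|X|\ge r]\le\int_r^\infty\frac{ps^{p-1}}{(Ns)^{2p}}\,ds=N^{-2p}r^{-p}.
\]
The first bound exceeds the second because $Nr\ge5/2>\pi^2/4$. Hence $\E|Y-q(X)|<\E|Y|$.

The powers $(v\cdot x)^d$ span the homogeneous polynomials of degree $d$. Choose $M=\binom{d+p-1}{p-1}$ unit vectors $v_i$ for which they form a basis. Differentiation shows that the $(v_i\cdot x)^j$ span the homogeneous polynomials of each degree $j\le d$. Thus $q\in\cR_M$, and
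\[
M\le\Big(e\Big(\frac{d}{p-1}+1\Big)\Big)^{p-1}\le\Big(e\Big(\frac{12}{r}+1\Big)\Big)^{p-1}\le(34/r)^{p-1}.
\]

Now let $p=2$ and $m=\lfloor\pi/(2\arcsin r)\rfloor$. Put $s_j=\sin^2\frac{j\pi}{2m+2}$, so that $s_1<r^2$, and let $Q(s)=\prod_{j=2}^m(1-s/s_j)$. Under the substitution $s=\sin^2(\vartheta/2)$, the function $Q(s)\,ds/d\vartheta$ is a sine polynomial of degree at most $m$. It is therefore orthogonal on $[0,\pi]$ to $\sgn\sin((m+1)\vartheta)$, whose sign changes correspond to $s_1,\dots,s_m$. This says that $\int_0^{s_1}Q=\int_{s_1}^1|Q|$. Since $Q(s_1)>0$, we get
\[
\int_0^{r^2}Q-\int_{r^2}^1|Q|=\int_{s_1}^{r^2}(Q+|Q|)>0 .
\]
As $|X|^2$ is uniform on $[0,1]$, a small positive multiple of $Q(|x|^2)$ beats the constants. To see that it lies in $\cR_m$, let $v_i$ be the unit vector at angle $i\pi/m$. For $j\le m-1$, all nonconstant angular harmonics of $\sum_{i=1}^m(v_i\cdot x)^{2j}$ cancel, so this sum is a positive multiple of $|x|^{2j}$.
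\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:intro}]
The bracket in the definition of $Y$ equals $\max\{X_1^++X_2^+,\,(-X_1)^++(-X_2)^+\}$, which is at least $|X|/\sqrt2$. So $Y$ vanishes unless
\[
|X|<\frac{1}{\sqrt2\,(m+1)}\le\sin\frac{\pi}{4m+4},
\]
where the last step uses the concavity of the sine on $[0,\pi/4]$. Apply Theorem \ref{thm:ball}(a) with $p=2$ and $k=m$. The final assertion is Theorem \ref{thm:positive}(b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mehler}]
For $u,u'\in\bR^p$ write $x=(u+u')/\sqrt2$ and $y=(u-u')/\sqrt2$. Let $T_f$ be the operator on $L^2(\bR^p)$ with the symmetric, square-integrable kernel
\[
T_f(u,u')=f(x)\,e^{-(|u|^2+|u'|^2)/2}=f(x)\,e^{-(|x|^2+|y|^2)/2}.
\]
For fixed $u$ we have $du'=2^{p/2}dx$. Schur's test therefore gives
\begin{equation}\label{eq:schur}
\|T_f\|_{\mathrm{op}}\le2^{p/2}\int|f(x)|e^{-|x|^2/2}\,dx=(4\pi)^{p/2}\,\E|f(X)| .
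\end{equation}

Let $\varphi_\alpha$, $\alpha\in\mathbb N_0^p$, be the orthonormal Hermite functions, so that $\varphi_0$ is a multiple of $e^{-|u|^2/2}$. Let $\Pi_k$ be the orthogonal projection onto the span of those of total degree $|\alpha|=k$. This span is an eigenspace of the harmonic oscillator, so $\Pi_k$ commutes with orthogonal changes of variables.

If $f(x)=h(x_1)$, the kernel contains the factor $e^{-(u_j^2+u_j'^2)/2}$ for each $j\ge2$ and does not otherwise depend on these coordinates. Hence $\langle T_f\varphi_\alpha,\varphi_\beta\rangle=0$ unless $\alpha_j=\beta_j=0$ for all $j\ge2$, and $\Pi_kT_f\Pi_k$ has rank at most one. By rotation this holds for every ridge function. By linearity the rank is at most $m$ for $f\in\cR_m$, and so
\begin{equation}\label{eq:trace}
|\tr(\Pi_kT_f\Pi_k)|\le m\,\|T_f\|_{\mathrm{op}}\qquad(k\ge0).
\end{equation}

Put $t=(1-z)/(1+z)$, so that $|t|<1$. Mehler's formula \cite[Ch.~1]{Tha93} states that
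\[
\sum_\alpha t^{|\alpha|}\varphi_\alpha(u)\varphi_\alpha(u')=\big(\pi(1-t^2)\big)^{-p/2}\exp\Big(-\frac{z|x|^2}{2}-\frac{|y|^2}{2z}\Big),
\]
and the series converges in $L^2(\bR^{2p})$. Integrate both sides against $T_f(u,u')$, using $du\,du'=dx\,dy$. Since $(1+1/z)/2=1/(1-t)$, the integral over $y$ has modulus $|\pi(1-t)|^{p/2}$. We obtain
\[
\Big|\sum_{k\ge0}t^k\tr(\Pi_kT_f\Pi_k)\Big|=\Big(\frac{2\pi}{|1+t|}\Big)^{p/2}\Big|\E\big[f(X)e^{-z|X|^2/2}\big]\Big| .
\]
With \eqref{eq:schur} and \eqref{eq:trace}, this yields
\[
\Big|\E\big[f(X)e^{-z|X|^2/2}\big]\Big|\le\frac{m\,(2|1+t|)^{p/2}}{1-|t|}\,\E|f(X)| .
\]
To finish, note that $|1+t|=2/|1+z|$ and $1-|t|\ge(1-|t|^2)/2=2\re z/|1+z|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
(a) Let $S(x)=\sgn\cos(8|x|^2)$ and $\delta>0$. Expand $S$ by \eqref{eq:square}, and apply Lemma \ref{lem:mehler} to the $j$th term with $z=\delta+16j\sqrt{-1}$. Since $|1+z|\ge16j$ and $p\ge6$, every $f\in\cR_m$ satisfies
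\begin{equation}\label{eq:wave}
\Big|\E\big[f(X)S(X)e^{-\delta|X|^2/2}\big]\Big|
\le\frac4\pi\cdot\frac{8m}{\delta}\cdot2^{4-p}\sum_{j\text{ odd}}\frac1{j^2}\;\E|f(X)|
=\frac{64\pi m}{\delta\,2^p}\,\E|f(X)| .
\end{equation}
Take $\delta=\e/(2p)$ and $b(x)=(1-\e)S(x)e^{-\delta|x|^2/2}$. Because $128\pi/2000<1/4$, the assumption on $m$ gives
\[
|\E[b(X)f(X)]|\le\frac\e4\,\E|f(X)| .
\]

Let $L(x)=\E[\,|Y-f(X)|-|Y|\mid X=x]$. On $A$ we have $|b-(1-\e)|\le\delta p=\e/2$, and so
\[
L=(1-\e)(|1-f|-1)+\e|f|\ge-(1-\e)f+\e|f|\ge-bf+\frac\e2|f| .
\]
Off $A$ we have $L=|f|\ge-bf+\e|f|$, since $|b|\le1-\e$. Taking expectations gives $\E L(X)\ge\frac\e4\E|f(X)|$, as claimed.

Next use \eqref{eq:wave} with $f=1$, $m=1$ and $\delta=p^{-2}$. As $\E[1-e^{-\delta|X|^2/2}]\le1/(2p)$, it shows that $\E S(X)\to0$. Also $\Prob(|X|^2>2p)\le2/p$ by Chebyshev's inequality. Hence $\Prob(X\in A)\to1/2$, and $\E|Y|\to(1-\e)/2$.

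(b) Write $A=\{x:|x|^2\in I\}$, where $I\subset[0,2p]$ is a union of $O(p)$ intervals, and let $0<\eta<1$. Interpolate $t\mapsto\min(t^2,3p)$ linearly at $O(p/\sqrt\eta)$ equally spaced knots of $[-\sqrt{3p},\sqrt{3p}]$, including the endpoints, and extend it by a constant outside. With spacing at most $\sqrt{\eta/p}$, the uniform error is at most $\eta/p$. Summing over the coordinates gives a function $q$, computed by one layer of $O(p^2/\sqrt\eta)$ ReLU neurons, such that
\[
\big|q(x)-|x|^2\big|\le\eta\quad\text{if }|x|^2\le3p,\qquad q(x)\ge3p-\eta\quad\text{otherwise}.
\]
The function $H(t)=(1-\operatorname{dist}(t,I)/\eta)^+$ is piecewise linear with $O(p)$ knots, so $H\circ q$ needs a second layer of $O(p)$ neurons. It takes values in $[0,1]$, and equals $\one_A(x)$ unless $|x|^2$ is within $2\eta$ of the boundary of $I$. The density of $|X|^2$ is at most $1/2$, so this exception has probability $O(p\eta)$. Taking $\eta$ to be a small absolute multiple of $\e/p$, we get
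\[
\E|Y-H(q(X))|\le\E|Y-\one_A(X)|+\E|\one_A(X)-H(q(X))|\le2\e,
\]
with $O(p^{5/2}\e^{-1/2})$ neurons in all.
\end{proof}

\end{document}
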